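\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\title{Admissible estimators for EDF based normality tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normality tests based on the empirical distribution function (EDF) are nearly always computed with the maximum likelihood estimator. We ask whether another estimator can raise their local Bahadur efficiency against all alternatives at once. For the Cram\'er--von Mises, Anderson--Darling and Watson tests it can: we construct estimators which strictly increase every efficiency that is not already equal to one. We also find all admissible estimators for these tests, and show that full efficiency can be reached against any two prescribed alternatives. For the Kolmogorov--Smirnov and Watson--Darling tests, in contrast, maximum likelihood is admissible.
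\end{abstract}
{keywords: Bahadur efficiency, goodness-of-fit, nuisance parameters, complete class}

\section{Introduction}

An EDF test of normality has two ingredients: a distance between the EDF and a normal distribution function, and an estimator which selects that normal distribution. Many distances are in use. The estimator is nearly always the maximum likelihood estimator (MLE), for which the null theory can be found in \cite{kkw,stephens}. General estimators were treated by Durbin \cite{durbin}.

Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{mno} compared five distances by their local approximate Bahadur efficiency, using the MLE throughout. Their values have since been compared with those of the Epps--Pulley and energy tests \cite{eh,mmo}. Bounds for exact slopes, again with the sample mean and variance, are due to Arcones \cite{arcones}.

It is known that the second ingredient matters too. Minimum distance estimators were studied in this role in \cite{pollard,boos}. The observation that a less efficient estimator may give a more powerful test goes back at least to Drost, Kallenberg and Oosterhoff \cite{dko}; see also \cite{gh}. Meintanis, Milo\v sevi\'c and Obradovi\'c \cite{mmo} found numerically that a test for the logistic law is often more Bahadur efficient with moment estimators than with the MLE.

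These results concern particular estimators or particular kinds of alternatives, and one might expect a gain in one direction to be paid for in another. To our knowledge, it has not been asked whether some estimator is better than the MLE against \emph{all} close alternatives, or which estimators cannot be improved in this way.

We answer the first question for the five tests of \cite{mno}, and the second for the three integral tests among them. For these three the MLE is inadmissible, and the improvement holds for exact as well as approximate local slopes. The admissible estimators are described by two-dimensional spaces of scores. For the Cram\'er--von Mises and Anderson--Darling tests they are precisely those which make the largest eigenvalue in the limiting null distribution triple. For the two supremum tests the MLE is admissible.

Section 2 introduces the estimators and the statistics. Section 3 contains the main results and ends with an example, in which a correction that adds $3.5\%$ to the variance of the scale estimator raises an efficiency tabulated in \cite{mno} from $0.57$ to $0.82$ and lowers none.

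\section{Test statistics}

Let $X_1,\dots,X_n$ be an i.i.d.\ sample with EDF $F_n$, and let $(\bar X,S)$ be the MLE of the normal mean and standard deviation. Denote by $\hat Q_n$ the empirical measure of $Y_i=(X_i-\bar X)/S$, and by $Q_0$ the standard normal law, with distribution function $\Phi$ and density $\varphi$. We write $Q(f)=\int f\,dQ$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(Q_0)$. Let $\HH$ be the orthogonal complement of $\{1,x,x^2\}$ in this space, and $\Pi$ the projection onto $\HH$.

We call an estimator $(\tilde\mu,\tilde\sigma)$ \emph{regular} if it is location and scale equivariant and, under $Q_0$,
\begin{align*}
\sqrt n(\tilde\mu-\bar X,\ \tilde\sigma-S)=\frac1{\sqrt n}\sum_{i=1}^n\big(a(X_i),b(X_i)\big)+o_P(1)
\end{align*}
for some centered $a,b\in L^2(Q_0)$. The MLE has $a=b=0$. The variables $(\tilde\mu-\bar X)/S$ and $\tilde\sigma/S$ are functions of the $Y_i$, hence independent of $(\bar X,S)$. Therefore $a,b\in\HH$.

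Call $\alpha\in C^1(\mathbb R)$ \emph{smooth} if $Q_0(\alpha)=0$ and $|\alpha(x)|+|\alpha'(x)|\le C(1+|x|)$. We use the same word for the element $\Pi\alpha$ of $\HH$, and for the estimator
\begin{align}\label{est}
\tilde\mu=\bar X+S\,\hat Q_n(\alpha),\qquad \tilde\sigma=S\exp\hat Q_n(\beta)
\end{align}
built from two smooth functions. By Taylor's formula and Gaussian integration by parts, \eqref{est} is regular with $a=\Pi\alpha$ and $b=\Pi\beta$. Smooth elements are dense in $\HH$. Letting $\alpha$ and $\beta$ vary slowly with $n$, we see that every pair $(a,b)\in\HH^2$ belongs to some regular estimator.

Put $\eta_n(x)=F_n(\tilde\mu+\tilde\sigma x)-\Phi(x)$. Each of the five tests rejects for large values of $\tau_n=N(\eta_n^\circ)$, where the norm $N$ and the operation $f\mapsto f^\circ$ are as follows:
\begin{itemize}
\item Kolmogorov--Smirnov test $D_n$: the supremum norm, $f^\circ=f$;
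\item Cram\'er--von Mises test $\omega_n^2$: the norm of $L^2(w\,dx)$ with $w=\varphi$, $f^\circ=f$;
\item Anderson--Darling test $A_n^2$: the same with $w=\varphi/(\Phi(1-\Phi))$;
\item Watson--Darling test $G_n$: the norm of $D_n$, with $f^\circ=f-Q_0(f)$;
\item Watson test $U_n^2$: the norm of $\omega_n^2$, with $f^\circ=f-Q_0(f)$.
\end{itemize}
For the integral tests, $\tau_n$ is the square root of the usual statistic. By equivariance we may take $Q_0$ as the null distribution.

\subsection{Asymptotic behaviour}

For $h\in\HH$ define
\begin{align*}
T_{a,b}h(x)=\Big(\int_{-\infty}^x h\,d\Phi+\ip ah\varphi(x)+\ip bh x\varphi(x)\Big)^{\circ},
\qquad \lambda_{a,b}=\sup_{\|h\|=1}N(T_{a,b}h)^2 .
\end{align*}
Let $k_x\in\HH$ be given by $T_{a,b}h(x)=\ip{k_x}h$. The following is a form of Durbin's theorem \cite{durbin}.

\begin{theorem}\label{null}
For a regular estimator, under the null hypothesis, $\sqrt n\,\tau_n\overset d\to N(Z)$, where $Z$ is a centered Gaussian process with covariance $\ip{k_x}{k_y}$. Moreover, $\log P\{N(Z)>t\}\sim-t^2/(2\lambda_{a,b})$ as $t\to\infty$.
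\end{theorem}

\begin{proof}
Write $\eta_n(x)=(F_n-\Phi)(\tilde\mu+\tilde\sigma x)+\Phi(\tilde\mu+\tilde\sigma x)-\Phi(x)$. The process $\sqrt n(F_n-\Phi)$ converges weakly in the uniform norm and in $L^2(w\,dx)$. Affine changes of the argument act strongly continuously on $C_0(\mathbb R)$, and also on the Anderson--Darling space, where $w\asymp1+|x|$. Hence the argument in the first term may be replaced by $x$. Now expand the second term and use
$$\Pi 1_{(-\infty,x]}(y)=1_{\{y\le x\}}-\Phi(x)+\varphi(x)y+\tfrac12x\varphi(x)(y^2-1).$$
This gives $\sqrt n\,\eta_n^\circ(x)=n^{-1/2}\sum_ik_x(X_i)+o_P(1)$ in the norm $N$, and the convergence follows. The tail asymptotics are those of \cite{ms} for the supremum norm and of \cite{zol} for Hilbert norms.
\end{proof}

For the integral tests, $N(Z)^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $T_{a,b}^*T_{a,b}$, and the largest is $\lambda_{a,b}$. For the supremum tests, $\lambda_{a,b}=\sup_x\|k_x\|^2$.

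\section{Bahadur efficiency}

Consider alternatives with densities $g(x;\theta)$, $\theta\downarrow0$, and score $s\in L^2(Q_0)$ such that $h=\Pi s\ne0$. Let $K(\theta)$ be the Kullback--Leibler distance from $g(\cdot;\theta)$ to the normal family. We assume that
\begin{align}\label{alt}
\int(1+x^2)\big|g(x;\theta)-(1+\theta s(x))\varphi(x)\big|dx=o(\theta),\qquad 2K(\theta)\sim\|h\|^2\theta^2 .
\end{align}
The second relation is the expansion in \cite[Theorem 3.1]{mno}.

If $\tau_n\to t(\theta)$ under the alternative, the approximate Bahadur slope is $t(\theta)^2/\lambda_{a,b}$. The lower and upper exact slopes are the almost sure lower and upper limits of $-2n^{-1}\log p_n$, where $p_n$ is the $p$-value. A local efficiency is the limit, as $\theta\to0$, of a slope divided by $2K(\theta)$; see \cite{nikitin}. We speak of the local exact efficiency when both exact slopes give the same limit.

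\subsection{Local Bahadur slopes with general estimators}

\begin{theorem}\label{slopes}
(i) Suppose that, under $g(\cdot;\theta)$, the variables $(\tilde\mu-\bar X)/S$ and $\tilde\sigma/S-1$ converge in probability to constants $\theta\ip ah+o(\theta)$ and $\theta\ip bh+o(\theta)$. Then the local approximate efficiency is
\begin{align}\label{eff}
e_{a,b}(h)=\frac{N(T_{a,b}h)^2}{\lambda_{a,b}\|h\|^2}.
\end{align}
(ii) Smooth estimators satisfy this condition, and for them \eqref{eff} is also the local exact efficiency.
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of laws with mean zero and variance at most one, with the weak topology. For $Q\in\mathcal M$ with distribution function $F$, put
$$\tau(Q;u,v)=N\big((F(u+v\,\cdot)-\Phi)^\circ\big),\qquad u\in\mathbb R,\ v>0.$$
By Chebyshev's inequality, $|F(u+vx)-\Phi(x)|\le C/(1+x^2)$ locally uniformly in $(u,v)$. This bound lies in $L^2(w\,dx)$, so $\tau$ is jointly continuous wherever $F$ is continuous.

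Suppose that $Q_j=Q_0+\eps_jm_j\in\mathcal M$, where $\eps_j\downarrow0$ and
\begin{align}\label{cond}
\sup_j\int(1+x^2)\,d|m_j|<\infty,\qquad m_j(-\infty,x]\to\int_{-\infty}^xh\,d\Phi\quad\text{uniformly in }x.
\end{align}
Suppose also that $u_j/\eps_j\to\ip ah$ and $(v_j-1)/\eps_j\to\ip bh$. The functions $(F_j(u_j+v_jx)-\Phi(x))/\eps_j$ then converge uniformly and are bounded by $C/(1+x^2)$. Hence
\begin{align}\label{expand}
\tau(Q_j;u_j,v_j)/\eps_j\to N(T_{a,b}h).
\end{align}

(i) Under the alternative, $\hat Q_n$ converges almost surely to the standardized law $Q_\theta$ of $X_1$. By \eqref{alt}, $(Q_\theta-Q_0)/\theta$ converges in the total variation norm with weight $1+x^2$. The $Q_0$-density of the limit differs from $s$ by a polynomial of degree at most two and is orthogonal to $1,x,x^2$, so it equals $h$. Thus $t(\theta)=\theta N(T_{a,b}h)+o(\theta)$ by \eqref{expand}, which gives \eqref{eff}.

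(ii) Here $\tau_n=\tau(\hat Q_n)$, where $\tau(Q)=\tau(Q;Q(\alpha),\exp Q(\beta))$. The maps $Q\mapsto Q(\alpha)$ and $Q\mapsto Q(\beta)$ are continuous on $\mathcal M$. So the condition in (i) holds, and $\tau_n\to t(\theta)$ almost surely.

We use the following result, \cite[Theorem 6.6]{bdg} or \cite[Proposition 3.10]{kr}. If $\zeta$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, the empirical measure of its coordinates satisfies the large deviation principle on $\{Q:Q(x^2)\le1\}$, with good rate function
$$I(Q)=\mathrm{KL}(Q|Q_0)+\tfrac12\big(1-Q(x^2)\big)=\tfrac12\log(2\pi e)-\mathrm{Ent}(Q),$$
where $\mathrm{Ent}$ is the differential entropy. Under the null hypothesis, $(Y_i)$ is distributed as $((\zeta_i-\bar\zeta)/(1-\bar\zeta^2)^{1/2})$. The corresponding map of measures is continuous wherever $I<\infty$, fixes $\mathcal M$, and does not decrease entropy. By contraction, $\hat Q_n$ satisfies the large deviation principle on $\mathcal M$ with the same $I$.

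Put $J(t)=\inf\{I(Q):Q\in\mathcal M,\ \tau(Q)\ge t\}$. Both exact slopes lie between $2J(t')$ and $2J(t'')$ whenever $t'<t(\theta)<t''$. It therefore suffices to show that
\begin{align}\label{J}
2J(t)\sim t^2/\lambda_{a,b},\qquad t\downarrow0.
\end{align}
For bounded $h\in\HH$, the law $(1+\eps h)Q_0$ has $2I\sim\eps^2\|h\|^2$. Such $h$ are dense in $\HH$, so \eqref{expand} gives the upper bound in \eqref{J}.

For the lower bound, let $Q_j=Q_0+\eps_jm_j\in\mathcal M$ with $2I(Q_j)=\eps_j^2\to0$. Take a centered $f$ with $|f|\le C(1+x^2)$, and $c>0$. The entropy inequality $Q_j(c\eps_jf)\le \mathrm{KL}(Q_j|Q_0)+\log Q_0(\exp(c\eps_jf))$ yields
$$m_j(f)\le\frac1{2c}+\frac c2\|f\|^2+o(1),$$
uniformly in $f$ for fixed $C$ and $c$. This proves the first part of \eqref{cond}. It also shows that $\limsup_j|m_j(f)|\le\|f\|$ whenever $|f|\le C(1+x^2)$.

Write $dQ_j/dQ_0=(1+\eps_jr_j)^2$, with the nonnegative square root. The Hellinger bound $\eps_j^2\|r_j\|^2\le\mathrm{KL}(Q_j|Q_0)$ allows us to pass to a subsequence along which $2r_j$ converges weakly to some $h$. Then $m_j(f)\to\ip hf$ for bounded $f$. The convergence is uniform over indicators of half-lines, since these form a relatively compact subset of $L^2(Q_0)$. By truncation and the preceding bound, it extends to $|f|\le C(1+x^2)$, and $\|h\|\le1$. Since $m_j(1)=m_j(x)=0$ and $|m_j(x^2)|\le\eps_j$, we have $h\in\HH$. Now \eqref{expand} gives $\lim\tau(Q_j)^2/\eps_j^2\le\lambda_{a,b}$, which completes the proof of \eqref{J}.
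\end{proof}

From now on, \eqref{eff} is our measure of efficiency for every regular estimator. For a given test, we call $(a,b)$ \emph{admissible} if no $(a',b')\in\HH^2$ has $e_{a',b'}\ge e_{a,b}$ everywhere, with strict inequality somewhere. Thus admissibility is required against all regular competitors, while our improvements of the MLE will be smooth and so covered by Theorem \ref{slopes}(ii).

\subsection{Admissible estimators for the integral tests}

Let $T=T_{0,0}$, viewed as an operator into $L^2(w\,dx)$, or into its mean-zero subspace for $U_n^2$. Denote the inner product there by $\ip\cdot\cdot_w$. The functions $\psi_1=\varphi^\circ/N(\varphi^\circ)$ and $\psi_2=x\varphi/N(x\varphi)$ are orthonormal. Let $\PP$ be the projection onto their span, and put $M=T^*(1-\PP)T$. Then
\begin{align}\label{split}
N(T_{a,b}h)^2&=\ip{Mh}h+\ip{c_1}h^2+\ip{c_2}h^2,\\
\label{cs}
c_1&=T^*\psi_1+N(\varphi^\circ)\,a,\qquad c_2=T^*\psi_2+N(x\varphi)\,b.
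\end{align}
Choosing an estimator therefore amounts to choosing arbitrary $c_1,c_2\in\HH$. The choice $c_1=c_2=0$ is the linearized minimum distance estimator.

The operator $M$ is compact and nonnegative. It is also injective: if $Th=\PP Th$, differentiation shows that $h$ is a polynomial of degree at most two, so $h=0$. Let $\rho$ be the largest eigenvalue of $M$, let $V$ be its eigenspace, and let $m=\dim V$. For $t\ge\rho$ put
$$q_t(h)=\|h\|^2-\ip{Mh}h/t\ \ge0.$$

By a \emph{plane} we mean a two-dimensional subspace $E\subset\HH$ with $E\cap V=\{0\}$. On a plane, $\ip{(\rho-M)\,\cdot}{\cdot}$ is an inner product. Take a basis $f_1,f_2$ of $E$ which is orthonormal for it, set $c_j=(\rho-M)f_j$, and solve \eqref{cs} for $a$ and $b$. We call the result an \emph{$E$-estimator}.

\begin{theorem}\label{main}
For each of the tests $\omega_n^2$, $A_n^2$ and $U_n^2$ the following hold.

(i) An $E$-estimator has efficiency
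\begin{align}\label{eE}
e_E(h)=1-\|h\|^{-2}\min_{f\in E}q_\rho(h-f),
\end{align}
which equals one if and only if $h\in V+E$.

(ii) For every regular estimator there is a plane $E$ with $e_E\ge e_{a,b}$. If $\lambda_{a,b}>\rho$, the inequality is strict at every $h$ with $e_{a,b}(h)<1$.

(iii) A regular estimator is admissible if and only if it is an $E$-estimator for some plane $E$. This happens if and only if the eigenvalue $\lambda_{a,b}$ has multiplicity $m+2$.
\end{theorem}

The minimum in \eqref{eE} is the quadratic form of a shorted operator in the sense of Krein and of Anderson and Trapp \cite{at}. The proof combines the extremal property of such forms with their monotonicity in $t$.

\begin{proof}
(i) By \eqref{split} and Bessel's identity for the form $\ip{(\rho-M)\,\cdot}\cdot$,
$$\rho\|h\|^2-N(T_{a,b}h)^2=\rho\min_{f\in E}q_\rho(h-f).$$
The right side is nonnegative and vanishes exactly on $V+E$. Hence $\lambda_{a,b}=\rho$, and \eqref{eE} follows. As $q_\rho$ is invariant under shifts by $V$, the function $e_E$ depends only on $V+E$.

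(ii) Put $\lambda=\lambda_{a,b}$, so that $\lambda\ge\rho$ by \eqref{split}. There are $d_1,d_2$ with $(\lambda-M)d_j=c_j$. This is clear if $\lambda>\rho$. If $\lambda=\rho$, then \eqref{split} forces $c_j\in V^\perp$, which is the range of $\rho-M$. Let $E_0$ be the span of $d_1,d_2$, and choose a plane $E$ with $E_0\subset V+E$.

Given $h$, write $h=f+r$, where $f\in E_0$ minimizes $q_\lambda(h-f)$. Then $r$ is $q_\lambda$-orthogonal to $E_0$, that is, $\ip{c_1}r=\ip{c_2}r=0$. The form $R(h)=\|h\|^2-N(T_{a,b}h)^2/\lambda$ is nonnegative, and by \eqref{split}
\begin{align}\label{chain}
R(h)=R(f)+q_\lambda(r)\ \ge\ q_\lambda(r)\ \ge\ q_\rho(r)\ \ge\ \min_{f'\in E}q_\rho(h-f').
\end{align}
This says that $e_{a,b}(h)\le e_E(h)$. If $\lambda>\rho$ and $r\ne0$, the middle inequality is strict because $M$ is injective. If $r=0$, then $e_E(h)=1$.

(iii) Suppose that $e_{a,b}\ge e_E$. By (ii), $e_{E'}\ge e_{a,b}\ge e_E$ for some plane $E'$. By (i), $V+E\subset V+E'$. The dimensions agree, so $e_{E'}=e_E$. Thus $E$-estimators are admissible.

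By (ii), an admissible estimator has $e_{a,b}=e_E$ for some $E$. The eigenspace $W=\{h:R(h)=0\}$ of $\lambda_{a,b}$ then has dimension $m+2$.

Finally, let $\dim W=m+2\ge3$. Then $W$ contains a nonzero vector orthogonal to $c_1$ and $c_2$, so $\lambda=\rho$. With $E_0$ and $E$ as in (ii), we have $W\subset V+E$, hence $W=V+E\supset E_0$. So $R$ vanishes on $E_0$, and \eqref{chain} gives $R(h)=\min_{f\in E_0}q_\rho(h-f)$. It follows that $W=V+E_0$, so $E_0$ is a plane. The vanishing of $R$ on $E_0$ is Parseval's identity for its basis $d_1,d_2$ and the form $\ip{(\rho-M)\,\cdot}\cdot$. This basis is therefore orthonormal, and the estimator is an $E_0$-estimator.
\end{proof}

To apply the theorem we need two facts which are specific to the normal law.

\begin{lemma}\label{spec}
For all three tests, $\lambda_{0,0}>\rho$. For $\omega_n^2$ and $A_n^2$, $m=1$.
\end{lemma}

\begin{proof}
Let $\KK$ be the covariance operator for the simple hypothesis, with eigenvalues $\kappa_1\ge\kappa_2\ge\dots$ and orthonormal eigenfunctions $y_j$. In the variable $u=\Phi(x)$, up to normalization, they are \cite{ad,watson}:
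\begin{itemize}
\item $(\pi j)^{-2}$ and $\sin\pi ju$ for $\omega_n^2$;
\item $1/(j(j+1))$ and $u(1-u)L_j'(2u-1)$ for $A_n^2$, where $L_j$ is the Legendre polynomial;
\item $(2\pi j)^{-2}$ and the pair $\cos2\pi ju$, $\sin2\pi ju$ for $U_n^2$.
\end{itemize}
We have $TT^*=\KK-\varphi^\circ\otimes\varphi^\circ-\frac12x\varphi\otimes x\varphi$. Hence $M$ has the same nonzero eigenvalues as $(1-\PP)\KK(1-\PP)$, and $\rho\ge\kappa_3$ by the minimax principle.

Suppose that $\lambda_{0,0}=\rho$. Take a unit $f\perp\psi_1,\psi_2$ with $\ip{\KK f}f_w=\rho$. It maximizes the form of $TT^*$, so $\rho f=TT^*f=\KK f$. We show that no eigenfunction of $\KK$ with eigenvalue at least $\kappa_3$ is orthogonal to both $\psi_1$ and $\psi_2$. Note that the second derivatives of $\varphi$ and $x\varphi$ with respect to $u$ are $-1/\varphi$ and $-2x/\varphi$.

For $\omega_n^2$ and $A_n^2$, the products $y_1\psi_1$ and $y_2\psi_2$ have constant sign, so only $y_3$ remains. For $\omega_n^2$,
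$$\int_0^1\varphi\sin3\pi u\,du=\frac2{9\pi^2}\int_0^{1/2}\frac{\sin3\pi u}\varphi\,du>0.$$
Indeed, on $(0,\frac12)$ the function $1/\varphi$ decreases, while $\sin3\pi u$ has a positive integral and changes sign once, from plus to minus. For $A_n^2$,
$$\int_0^1\varphi\cdot\big(5(2u-1)^2-1\big)du=\frac1{2\sqrt\pi}\Big(\frac{10}\pi\arcsin\frac13-1\Big)>0.$$
For $U_n^2$, by parity, it is enough to observe that
\begin{align*}
(2\pi j)^2\int_0^1\varphi\cos2\pi ju\,du&=-\int_0^1\frac{1-\cos2\pi ju}\varphi\,du<0,\\
(2\pi j)^2\int_0^1x\varphi\sin2\pi ju\,du&=\int_0^1\frac{2x}\varphi\sin2\pi ju\,du<0,
\end{align*}
the latter because $x/\varphi$ increases. This proves that $\lambda_{0,0}>\rho$.

Now consider $\omega_n^2$ and $A_n^2$, and put $\delta_j=1-\ip{y_j}{\psi_j}_w^2$. We claim that $\delta_1<0.02$ and $\delta_2<0.1$. For $\omega_n^2$, parity gives $\ip{\KK\psi_j}{\psi_j}_w\le\kappa_j-(\kappa_j-\kappa_{j+2})\delta_j$. The claim then follows from
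\begin{align*}
\ip{\KK\psi_1}{\psi_1}_w&=\frac{\sqrt3}{4\pi}\arcsin\frac23>0.1005,\\
\ip{\KK\psi_2}{\psi_2}_w&=\frac{3\sqrt3}{8\pi}\Big(\frac1{\sqrt5}-\frac13\Big)>0.0235.
\end{align*}
For $A_n^2$, we have $\ip{y_1}\varphi_w^2=3/(2\pi)$ and $\ip{y_2}{x\varphi}_w^2=5/(2\pi^2)$. P\'olya's inequality $4\Phi(1-\Phi)\ge\exp(-2x^2/\pi)$ \cite{polya} gives
$$N(\varphi)^2\le\tfrac2\pi\big(3-\tfrac4\pi\big)^{-1/2}<0.485,\qquad N(x\varphi)^2\le\tfrac2\pi\big(3-\tfrac4\pi\big)^{-3/2}<0.281,$$
and the claim follows again.

Let $f$ be a unit vector orthogonal to $\psi_1$, $\psi_2$ and $y_3$. If $f$ is even, then $\ip{\KK f}f_w\le\kappa_5+(\kappa_1-\kappa_5)\delta_1$. If $f$ is odd, then $\ip{\KK f}f_w\le\kappa_4+(\kappa_2-\kappa_4)\delta_2$. For both tests, both bounds are less than $\kappa_3\le\rho$. Since $\KK$ preserves parity, its Rayleigh quotient is less than $\rho$ on a hyperplane of $\{\psi_1,\psi_2\}^\perp$. Hence $\rho$ is simple.
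\end{proof}

\begin{corollary}\label{mle}
Consider any of the tests $\omega_n^2$, $A_n^2$ and $U_n^2$.

(i) The MLE is inadmissible. There is a smooth estimator whose local exact efficiency is strictly larger against every alternative, except where both efficiencies equal one. The exceptional $h$ lie in a space of dimension at most two.

(ii) For any $h_1,h_2\in\HH$ there is an admissible estimator with efficiency one on their span. It can be taken smooth if $h_1$ and $h_2$ are smooth.

(iii) For $\omega_n^2$ and $A_n^2$, an estimator is admissible if and only if the largest eigenvalue in the limiting null distribution is triple.
\end{corollary}

\begin{proof}
Since $\lambda_{0,0}>\rho$, the eigenspace of $\lambda_{0,0}$ contains no nonzero vector orthogonal to $c_1$ and $c_2$, so its dimension is at most two. In view of Theorems \ref{slopes} and \ref{main} and Lemma \ref{spec}, only smoothness remains to be checked.

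If $f$ is bounded and continuous with $N(f)<\infty$, then $T^*f=\Pi\alpha$ with $\alpha(x)=-\int_0^xfw$. This element is smooth, by the Cauchy--Schwarz inequality and the bound $w\le C(1+|x|)$. Hence $T^*\psi_j$ and the whole range of $M$ are smooth. By \eqref{cs}, an $E$-estimator can be taken smooth whenever $E$ consists of smooth elements. This settles (ii). For (i), the vectors $d_j=(\lambda_{0,0}-M)^{-1}T^*\psi_j$ satisfy $\lambda_{0,0}d_j=T^*\psi_j+Md_j$. They are thus smooth, and $E$ can be chosen smooth as well.
\end{proof}

By \eqref{split}, the minimum distance estimator has efficiency $1-q_\rho(h)/\|h\|^2$. It is therefore dominated by \emph{every} admissible estimator.

\subsection{Admissible estimators for the supremum tests}

Here $x\mapsto k_x$ extends continuously to $[-\infty,\infty]$. Consequently, $e_{a,b}(h)=1$ if and only if $h$ is proportional to some $k_y$ of maximal norm. For $D_n$ we have $k_{\pm\infty}=0$, so such a point $y$ is finite.

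\begin{lemma}\label{cusp}
For any $a,b\in\HH$, suppose that $\|k_x\|$ is maximal at a finite point $y$, and that the function $k_y$ has one-sided limits at $y$. Then $k_y(y-)-k_y(y+)\ge1$.
\end{lemma}

\begin{proof}
Let $\Phi(y_\pm)=\Phi(y)\pm\eps$, and let $B_\pm$ be the interval between $y$ and $y_\pm$. In $\HH$ we have $k_{y_\pm}-k_y=\pm\Pi1_{B_\pm}\pm\eps d+o(\eps)$, with the same $d$ for both signs. Also $\|\Pi1_{B_\pm}\|^2=\eps+o(\eps)$. Therefore
$$0\ge\|k_{y_+}\|^2+\|k_{y_-}\|^2-2\|k_y\|^2=2\eps\big(1+k_y(y+)-k_y(y-)\big)+o(\eps),$$
and the assertion follows.
\end{proof}

\begin{theorem}\label{rigid}
Consider $D_n$ or $G_n$. Suppose that $\|k_x\|$ is maximal at a finite point $y$ at which $a$ and $b$ are continuous. If $e_{a',b'}\ge e_{a,b}$ everywhere, then $(a',b')=(a,b)$. In particular, the MLE is admissible for both tests, and every regular estimator with continuous $a$ and $b$ is admissible for $D_n$.
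\end{theorem}

\begin{proof}
We mark the objects belonging to $(a',b')$ by primes, and first show that
\begin{align}\label{daug}
\|k_z-k_z'\|\le\sqrt\lambda-\sqrt{\lambda'},\qquad z\in\mathbb R.
\end{align}
The argument adapts the proof of Daugavet's identity \cite{daug}.

Let $z$ be a Lebesgue point of $a,b,a',b'$. Let $s_\eps$ equal $1/\eps$ and $-1/\eps$ on the intervals of $Q_0$-measure $\eps$ immediately to the left and to the right of $z$, respectively, and zero elsewhere. Then $\chi_\eps(x)=\int_{-\infty}^xs_\eps\,d\Phi$ is a peak of height one at $z$, with shrinking support. The inner products of $s_\eps$ with $x,x^2,a,b,a',b'$ tend to zero. Hence both $T_{a,b}\Pi s_\eps$ and $T_{a',b'}\Pi s_\eps$ equal $\chi_\eps+o(1)$ uniformly.

Fix a unit $h\in\HH$. Put $f_0=T_{a,b}h$, $f_1=T_{a',b'}h$ and $c=\pm N(f_1)-f_1(z)$, where $\pm$ is the sign of $f_0(z)-f_1(z)$. Then
$$N(f_1+c\chi_\eps)\to N(f_1),\qquad N(f_0+c\chi_\eps)\ge N(f_1)+|f_0(z)-f_1(z)|.$$
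Apply $e_{a',b'}\ge e_{a,b}$ to $h+c\,\Pi s_\eps$ and let $\eps\to0$. We obtain
$$|f_0(z)-f_1(z)|\le\big(\sqrt{\lambda/\lambda'}-1\big)N(f_1).$$
Since $0<N(f_1)\le\sqrt{\lambda'}$, this proves \eqref{daug} for almost every $z$, and by continuity for all $z$.

At the point $y$, \eqref{daug} gives
$$\sqrt\lambda=\|k_y\|\le\|k'_y\|+\|k_y-k'_y\|\le\sqrt{\lambda'}+(\sqrt\lambda-\sqrt{\lambda'}).$$
Equality holds throughout. So $\|k_x'\|$ is maximal at $y$, and $k'_y=rk_y$ with $r=\sqrt{\lambda'/\lambda}\le1$. By continuity of $a$ and $b$, the function $k_y$ has a downward jump of size exactly one at $y$. Lemma \ref{cusp}, applied to $k'$, gives $r\ge1$. Thus $\lambda'=\lambda$. Now \eqref{daug} yields $k'_z=k_z$ for all $z$, that is, $(a',b')=(a,b)$.

It remains to check that $y$ is finite for $G_n$ with the MLE. In this case
$$\|k_x\|^2=\frac1{12}-\Big(\varphi(x)-\frac1{2\sqrt\pi}\Big)^2-\frac12x^2\varphi^2(x),$$
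which is larger at zero than at infinity. (This is $K_\xi(x,x)$ of \cite{mno}, where the terms $\frac12\Phi(1-\Phi)$ should carry a minus sign.)
\end{proof}

The two supremum tests differ when a single alternative is prescribed.

\begin{theorem}
If $h$ is continuous, then no regular estimator gives $D_n$ efficiency one against $h$. If $h=\Pi s$ with $s$ bounded, then some regular estimator gives $G_n$ efficiency one against $h$. It can be taken smooth if $s$ is smooth.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{cusp}. For the second, let $\|h\|=1$ and $Q_0(s)=0$. With $c=Q_0(\varphi)=1/(2\sqrt\pi)$ and $t>0$, take
$$a=(\Pi\Phi-th)/c,\qquad b=-\tfrac12\ip s{x^2}h.$$
Then $k_x=t(1-\varphi(x)/c)h+r_x$, where
$$r_x=\Pi1_{(-\infty,x]}+c^{-1}\varphi(x)\Pi\Phi+x\varphi(x)b.$$
Clearly $\|r_x\|^2\le C\varphi(x)$. As $s$ is bounded, $\int_{-\infty}^xh\,d\Phi=\frac12\ip s{x^2}x\varphi(x)+O(\varphi(x))$, and so $|\ip{r_x}h|\le C\varphi(x)$. Since $\varphi/c\le\sqrt2$,
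$$\|k_x\|^2\le t^2-\varphi(x)\big((2-\sqrt2)t^2/c-2Ct-C\big).$$
For large $t$, the vector $k_\infty=th$ therefore has maximal norm.
\end{proof}

For example, the two Ley--Paindaveine alternatives of \cite{mno} have bounded smooth scores $2\Phi-1$ and $-\pi\cos\pi\Phi$. The test $G_n$ can be made locally optimal against either of them, each integral test against both at once, and $D_n$ against neither.

\subsection{Calculation of efficiencies}

The estimator of Corollary \ref{mle}(i) requires the solution of two integral equations. For $\omega_n^2$ there is also an improvement in closed form. Keep $\tilde\mu=\bar X$ and take
\begin{align}\label{simple}
\tilde\sigma=S\exp\Big\{\frac23\Big(\frac1n\sum_{i=1}^n\exp(-Y_i^2)-\frac1{\sqrt3}\Big)\Big\}.
\end{align}
Put $p=\Pi\exp(-x^2)$, so that $\|p\|^2=5^{-1/2}-11/27$. The asymptotic variance of \eqref{simple} is $\frac12+\frac49\|p\|^2\approx0.518$, compared with $\frac12$ for $S$.

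We have $T^*\psi_2=(3\sqrt3/(8\pi))^{1/2}p$. By \eqref{cs}, the correction multiplies $c_2$ by $t=1+4/(9\sqrt3)$. It thus adds to $N(Th)^2$ the nonnegative form
$$(t^2-1)\frac{3\sqrt3}{8\pi}\ip ph^2,$$
which depends only on the even part of $h$ and has norm less than $0.0048$.

We now use the numerical values $0.01834$ and $0.01344$ of the two largest eigenvalues of $T^*T$ \cite{stephens}. This operator preserves parity. On even functions its norm is at most $\kappa_4+0.1(\kappa_2-\kappa_4)+\|T^*\psi_2\|^2<0.017$, by \eqref{split} and the proof of Lemma \ref{spec}, so it is at most the second eigenvalue. Since $0.01344+0.0048<0.01834$, the correction leaves the largest eigenvalue unchanged. Hence \eqref{simple} lowers no efficiency, and raises it whenever $\ip ph\ne0$.

Consider the contamination of $\mathcal N(0,1)$ with $\mathcal N(0,v)$, where $0<v<2$ and $v\ne1$. With $d=(1+2v)^{-1/2}-3^{-1/2}$, Gaussian integration gives
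\begin{align*}
\|h\|^2&=\frac1{\sqrt{v(2-v)}}-1-\frac{(v-1)^2}2,\qquad \ip ph=d+\frac{v-1}{3\sqrt3},\\
N(Th)^2&=\frac1{2\pi}\Big(\arcsin\frac1{1+v}-2\arcsin\frac1{\sqrt{2+2v}}+\frac\pi6\Big)+\frac{(v-1)d}{4\pi}+\frac{(v-1)^2}{24\sqrt3\,\pi}.
\end{align*}
The resulting efficiencies are shown in Table \ref{tab}. For $v=0.5$ the MLE value agrees with \cite{mno}. The largest efficiency reported against this alternative for any univariate normality test in \cite{mno,mmo} is $0.676$.

\begin{table}[ht]
\centering
\caption{Local exact Bahadur efficiency of $\omega_n^2$}
\label{tab}
\medskip
\begin{tabular}{l|cc}
alternative & MLE & estimator \eqref{simple}\\\hline
Contamination with $\mathcal N(0,0.25)$ & 0.71 & 0.96\\
Contamination with $\mathcal N(0,0.5)$ & 0.57 & 0.82\\
Contamination with $\mathcal N(0,0.75)$ & 0.44 & 0.64\\
Contamination with $\mathcal N(0,1.5)$ & 0.15 & 0.23
\end{tabular}
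\end{table}

Like all local Bahadur comparisons, these results concern close alternatives and significance levels tending to zero. At a fixed level, a new estimator requires new critical values, and we do not claim a uniform gain in power.

\end{document}
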